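\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\win}{\mathsf{win}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Solving Unbalanced Parity Games in Time Polynomial in the Smaller Side and Nearly Linear in the Size of the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider parity games with $n$ nodes, $m$ edges and $p$ distinct priorities in which one player owns at most $k$ nodes.
We solve such games deterministically in time $O(m\log p+km)+k^{O(1)}n$, and by a Las Vegas algorithm in expected time $O(m\log p+km\log k)+k^{O(1)}$.
This improves the bound $(p+k)^{O(\sqrt k)}\cdot O(pnm)$ of Mnich, R\"oglin and R\"osner.
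When $k$ is at most a suitable fixed power of $n$, it also improves the recent polynomial bound $O(m+n^{40}(p+1))$ for arbitrary parity games.

Both algorithms call, in dimension $O(k)$, the polynomial-time fixed-point algorithm from a 2026 preprint of OpenAI.
Without that subroutine we obtain expected time $O(km\log k\log n)+k^{O(\log k)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a parity game, player~0 and player~1 push a token along the edges of a finite directed graph forever.
Every node has an owner, who selects the next edge, and an integer \emph{priority}.
Player~0 wins if the largest priority that the token meets infinitely often is even, and player~1 wins otherwise.
To \emph{solve} the game is to determine, for every start node, which player can force a win.
The problem is central to automata theory and to model checking for the modal $\mu$-calculus~\cite{EJ,GTW}.

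The known bounds for games on $n$ nodes have improved in three large steps.
Jurdzi\'nski, Paterson and Zwick~\cite{JPZ} achieved deterministic time $n^{O(\sqrt n)}$.
Calude et al.~\cite{CJKLS} reached quasi-polynomial time, and other algorithms of this kind followed, among them that of Jurdzi\'nski and Lazi\'c~\cite{JL}.
In November 2026, a preprint of OpenAI~\cite{OpenAI} introduced a search that finds approximate fixed points of maximum-norm contractions in polynomial time, and thereby solves parity games in polynomial time; see~\cite{Fearnley,LXF} for expositions.
The degree of the polynomial is high.
The best bound we know in the literature is $O(m+n^{40}(p+1))$ arithmetic operations for games with $m$ edges and $p$ distinct priorities.
Comin~\cite[Corollary~3]{Comin} derives it from an algorithm of Hajiaghayi and Mittal.

Mnich, R\"oglin and R\"osner~\cite{MRR} studied \emph{unbalanced} games, where one player owns only $k$ nodes.
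Their main theorem gives deterministic time $(p+k)^{O(\sqrt k)}\cdot O(pnm)$ in general and $k^{O(\sqrt k)}\cdot O(n^3)$ for bipartite games.
Now that a polynomial bound is available, the natural question is whether its high degree can be confined to the parameter $k$.

\subsection{Our Contributions}

We show that it can, for any number of priorities.
Throughout, $k\ge1$, and $\log x$ stands for $\max\{1,\log_2x\}$.
Run times refer to a random access machine with words of $O(\log n)$ bits.
We assume that the priorities lie in $\{1,\dots,2n\}$, which can be arranged with $O(n\log p)$ comparisons.
The first two theorems use OpenAI's fixed-point algorithm, stated as Theorem~\ref{thm:fix} below, as a black box.

\begin{theorem}
\label{thm:det}
Parity games with $n$ nodes, $m$ edges and $p$ distinct priorities in which one player owns at most $k$ nodes can be solved deterministically in time
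\[
O(m\log p+km)+k^{O(1)}\cdot n .
\]
For bipartite games the time is $k^{O(1)}\cdot n$.
\end{theorem}

Compared with~\cite{MRR}, the dependence on $k$ drops from subexponential to polynomial.
The dependence on $p$ drops from $p^{O(\sqrt k)}$ to $\log p$, and the dependence on the size of the graph becomes linear.

With randomization, the polynomial in $k$ becomes an additive term.

\begin{theorem}
\label{thm:rand}
The same games can be solved by a randomized algorithm that never errs and has expected run time
\[
O(m\log p+km\log k)+k^{O(1)} .
\]
For bipartite games the expected time is $O(km)+k^{O(1)}$.
\end{theorem}

The next corollary is immediate.

\begin{corollary}
Parity games with $k=n^{o(1)}$ can be solved deterministically in time $m^{1+o(1)}$.
There is a constant $\varepsilon>0$ such that parity games with $k\le n^\varepsilon$ can be solved in expected time $O(km\log n)$.
\end{corollary}

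The algorithm behind Theorem~\ref{thm:rand} is a reduction to small parity games, and any solver can be used for those.
The sources of Theorem~\ref{thm:fix} are recent preprints, so we also record what the reduction gives without them.

\begin{theorem}
\label{thm:quasi}
Independently of Theorem~\ref{thm:fix}, the same games can be solved without error in expected time $O(km\log k\log n)+k^{O(\log k)}$.
\end{theorem}

\subsection{Detailed Comparison with Previous Work}

Our results concern unbalanced games, and we claim no improvement for $k=\Theta(n)$.
The exponents hidden in $k^{O(1)}$ are inherited from the subroutine and are large.
With Comin's solver, for instance, our reduction takes an expected $(km+k^{124})(\log n)^{O(1)}$ arithmetic operations (Sect.~\ref{sec:time}).
This is $o(n^{40})$ for all $k\le n^{0.32}$.

Our first step contracts each walk of the larger player to its endpoint and its largest priority.
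This idea comes from the kernelization in~\cite{MRR}, which takes time $O(pmn)$; we carry out the contraction in time $O(km)$.
The classical reduction to discounted games~\cite{Jur98,ZP} and the search of~\cite{OpenAI} then give time $(kp)^{O(1)}n$ for the contracted game.
That combination is routine, but its bound is a large power of $n$ when $p$ is close to $n$, even for constant $k$.

Theorem~\ref{thm:det} removes this dependence on $p$ by an adaptive rounding of the priorities.
A related tool is the sparse search of~\cite{Sparse}, developed for concurrent stochastic games.
It modifies OpenAI's search to handle unknown vectors that are short sums of powers of two with huge exponents.
Our rounding is combinatorial and leaves the search unchanged.

Theorem~\ref{thm:rand} uses Clarkson's iterative reweighting~\cite{Clarkson}, with a large multiplier as in the work of Assadi, Karpov and Zhang~\cite{AKZ}.
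Games have long been known to fit the framework of low-dimensional linear programming~\cite{BSV,Halman}.
Our certificates are progress measures~\cite{Jur00,JL} in a compact notation.
The additional ingredient is an algorithm that checks such a certificate against the whole game in time $O(m\log k+k^3)$, although the certificate mentions only the smaller player's nodes.
Koh and Loho~\cite{KL} study a related evaluation problem for labelings by universal trees.

\section{Fundamental Properties of Parity Games}
\label{sec:prelim}

A parity game $G$ consists of a directed graph $(V,E)$, a partition $V=V_0\uplus V_1$ by owner, and priorities $\pr(v)$.
Every node has an outgoing edge, so $m\ge n$.
The game is \emph{bipartite} if every edge joins nodes with different owners.
A strategy is \emph{positional} if its choice depends only on the current node.
We write $\win_i(G)$ for the set of nodes from which player~$i$ can force a win.
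The \emph{priority of a walk} is the largest priority on it.
Cycles are simple, and a cycle is \emph{even} or \emph{odd} according to its priority.

We use three standard facts.
\begin{itemize}
\item The sets $\win_0(G)$ and $\win_1(G)$ partition $V$, and player~$i$ has one positional strategy that wins from all of $\win_i(G)$~\cite{EJ,GTW}.
\item The set $\reach_0(W)$ of nodes from which player~0 can force a visit to $W$ is computable in time $O(m)$.
If $W\subseteq\win_0(G)$, then deleting $\reach_0(W)$ leaves a game with the same set $\win_1$~\cite{GTW,JPZ}.
\item Whether a strongly connected graph with $m$ edges and $p$ priorities contains an even cycle can be decided in time $O(m\log p)$~\cite{KKV}.
\end{itemize}

Player~0 prefers priorities according to the order
\[
\dots\prec5\prec3\prec1\prec0\prec2\prec4\prec\cdots .
\]
The word \emph{best} always refers to $\preceq$, whereas $\max$, $<$ and $\le$ have their numerical meaning.

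\begin{lemma}
\label{lem:mono}
If $a\preceq b$, then $\max\{a,c\}\preceq\max\{b,c\}$ for every $c\ge0$.
\end{lemma}
\begin{proof}
The set $\{0,\dots,c\}$ is an interval of $\preceq$.
The map $a\mapsto\max\{a,c\}$ collapses this interval to one of its elements and fixes all other numbers.
\end{proof}

Finally we state the fixed-point algorithm, in the form proved by Lu, Xiao and Fang~\cite[Lemma~4]{LXF}.
See also~\cite[Theorem~4.1]{Fearnley}.

\begin{theorem}[OpenAI~\cite{OpenAI}]
\label{thm:fix}
Let $F\colon[-1,1]^k\to[-1,1]^k$ satisfy $\|F(y)-F(y')\|_\infty\le\|y-y'\|_\infty$ for all $y,y'$.
Suppose that an oracle evaluates $F$ at dyadic points to any requested precision.
Then a dyadic point $y$ with $\|F(y)-y\|_\infty\le2^{-q}$ can be found deterministically in bit time polynomial in $k$ and $q$, including the lengths of all queries and answers.
\end{theorem}

\section{Compression of Parity Games}
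\label{sec:compress}

In this section we turn the game into a table with one column for each node of the smaller player.
We then describe short certificates for such tables.

\subsection{From Graphs to Tables}

\begin{lemma}
\label{lem:normal}
In time $O(m\log p)$, solving $G$ reduces to solving a game with at most $n+1$ nodes, at most $m+n+1$ edges, priorities in $\{1,\dots,2n+1\}$ and $|V_1|\le k+1$, in which
\begin{enumerate}
\item[(i)] every cycle inside $V_0$ is odd, and
\item[(ii)] every node of $V_0$ has an edge into $V_1$.
\end{enumerate}
If $G$ is bipartite, the time is $O(m)$ and the new game has no edge inside $V_0$.
\end{lemma}
\begin{proof}
If necessary, exchange the players and add one to all priorities, so that $|V_1|\le k$.
Let $W$ be the union of those strongly connected components of $G[V_0]$ that contain an even cycle.
In a bipartite game $W$ is empty.
Player~0 wins from $W$, so we may delete $\reach_0(W)$.
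This gives~(i).

Now add to $V_1$ a node of priority~1 whose only outgoing edge is a loop, and give every node of $V_0$ an edge to it.
Player~0 loses whenever she uses such an edge, so no winner changes.
\end{proof}

From now on $G$ is the game produced by Lemma~\ref{lem:normal}.
We put $X=V_1$ and $k=|X|$.
We enlarge $n$ and $m$ to the bounds in the lemma, so that $2\le n\le m$ and all priorities are at most $2n$.
These changes do not affect the claimed run times.

A \emph{passage} is a walk in $G$ whose last node lies in $X$ and whose other nodes lie in $V_0$.
In particular, the only passage from a node of $X$ consists of that node alone.
For $v\in V$ and $w\in X$, let $\beta(v,w)$ be the best priority of a passage from $v$ to $w$.
It is undefined if there is no such passage.
The next lemma computes these values, and it will be used again in Sect.~\ref{sec:violated}.

\begin{lemma}
\label{lem:best}
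Let $H$ be a directed multigraph whose edges have positive priorities and are given in sorted order.
Let $t$ be a node without outgoing edges.
In linear time one can compute, for every node $v\ne t$ that reaches $t$, the best priority of a walk from $v$ to $t$.
\end{lemma}
\begin{proof}
First compute the smallest priority $b(v)$ of a walk from $v$ to $t$, with $b(t)=0$.
To do so, insert the edges in increasing order and maintain the set of nodes that reach $t$ by a backward search.
Each node joins this set at most once.

Call an edge $(z,z')$ of priority $\pi$ a \emph{peak} if $\pi$ is even and $b(z')\le\pi$.
A node has a walk of even priority $\pi$ to $t$ if and only if it reaches the tail of a peak of priority $\pi$ along edges of priority at most $\pi$.
Process the peaks by decreasing priority.
For a peak of priority $\pi$, search backwards from its tail along edges of priority at most $\pi$.
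Visit only unlabeled nodes, and label them $\pi$.

Skipping labeled nodes loses nothing.
Earlier searches used thresholds at least $\pi$, so the set they labeled is closed under predecessors along edges of priority at most $\pi$.
Hence a node receives the largest even priority of its walks, if there is one.
For the other nodes the answer is $b(v)$.
Each node is scanned at most once in this phase.
\end{proof}

A \emph{table game} $T$ has a set $X$ of $k$ \emph{columns}, a set $R$ of \emph{rows}, a nonempty set $R_x\subseteq R$ for each $x\in X$, and a partial function $\beta\colon R\times X\to\{1,2,\dots\}$.
Every row has at least one defined entry.
When the token is at $x$, player~1 selects an \emph{option} $(x,r)$ with $r\in R_x$.
Player~0 answers with a column $w$ for which $\beta(r,w)$ is defined, and the token goes to $w$.
We call the triple $(x,\beta(r,w),w)$ a \emph{move}, and regard it as an edge from $x$ to $w$ of priority $\beta(r,w)$.
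The parity condition on the moves determines the winner.

This is an ordinary parity game with one node for each column, row and defined entry, where columns and rows have priority~0.
It is therefore positionally determined.
We write $\win_i(T)\subseteq X$ for the columns won by player~$i$.

Let $T_G$ be the table game with $R=V$, with $R_x$ the set of successors of $x$ in $G$, and with $\beta$ defined by passages as above.
By~(ii), every row has a defined entry.
There are at most $\min\{m,kn\}$ options.

\begin{lemma}
\label{lem:table}
The game $T_G$ can be constructed in time $O(km)$.
We have $\win_0(G)\cap X=\win_0(T_G)$.
A node $v\in V_0$ lies in $\win_0(G)$ if and only if $\beta(v,w)$ is defined for some $w\in\win_0(T_G)$.
\end{lemma}
\begin{proof}
Keep the edges whose tail is in $V_0$, and give the edge $(v,v')$ priority $\max\{\pr(v),\pr(v')\}$.
Sort these edges by bucket sort and apply Lemma~\ref{lem:best} once for each target $w\in X$.

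Suppose that player~0 wins $T_G$ from $x$.
In $G$ she carries out each of her answers by following a best passage.
The priorities of the successive passages are those of a play that she wins in $T_G$, so she wins in $G$.

Suppose that player~1 wins $T_G$ from $x$ with a positional strategy, and let him use it in $G$.
By~(i), he wins every play that eventually stays in $V_0$.
Any other play splits, after its first node, into passages with priorities $\pi_1,\pi_2,\dots$.
The corresponding play of $T_G$ has priorities $\beta_j\succeq\pi_j$.
By Lemma~\ref{lem:mono}, $\max_{a\le j\le b}\pi_j\preceq\max_{a\le j\le b}\beta_j$ for all $a\le b$.
For suitable $a$ and $b$, the two sides equal $\limsup\pi_j$ and $\limsup\beta_j$.
The latter is odd, and hence so is the former.

Finally, by~(i), player~0 wins from $v\in V_0$ exactly when she can follow a passage to a node of $X$ that she wins.
\end{proof}

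It therefore remains to compute $\win_0(T_G)$.

\subsection{Rankings}

A \emph{ranking} of a set $U\subseteq X$ is an enumeration $x_1,\dots,x_u$ of $U$ together with a positive odd number, called a \emph{separator}, between any two consecutive elements.
For a priority $\pi$, cut the enumeration at all separators that are at least $\pi$.
The resulting pieces are the \emph{$\pi$-blocks}.
A move $(x,\pi,w)$ is \emph{safe} if $x,w\in U$ and
\begin{itemize}
\item the $\pi$-block of $w$ strictly precedes that of $x$, or
\item $x$ and $w$ lie in the same $\pi$-block and $\pi$ is even.
\end{itemize}

\begin{lemma}
\label{lem:rank}
\begin{enumerate}
\item[(a)] Suppose that a cycle of safe moves has priority $\pi^*$ and contains a move of odd priority $\pi$.
Then some separator $c$ satisfies $\pi\le c<\pi^*$.
In particular, every cycle of safe moves is even.
\item[(b)] Let $M$ be a set of moves between elements of $U$ all of whose cycles are even.
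Let $\pi^*$ be the largest priority in $M$, or $1$ if $M=\emptyset$.
In time $O((|U|+|M|)^2)$ one can find a ranking of $U$, with separators at most $\pi^*$, under which all moves of $M$ are safe.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The move of priority $\pi$ crosses some separator $c\ge\pi$ from right to left.
Another move of the cycle crosses the same separator from left to right.
That move is safe, so its ends share a block and its priority exceeds $c$.

(b) We use induction on $|U|+|M|$.
The case $|U|\le1$, $M=\emptyset$ is trivial.

If the graph $(U,M)$ is not strongly connected, partition $U$ into nonempty sets $A$ and $B$ with no move from $A$ to $B$.
Rank both sets recursively and put $A$ before $B$.
Separate them by the largest odd number that is at most $\pi^*$.
Every move from $B$ to $A$ is then safe.

If the graph is strongly connected, every move lies on a cycle, so $\pi^*$ is even.
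Delete the moves of priority $\pi^*$ and rank $U$ recursively.
All separators are smaller than $\pi^*$, so the deleted moves are safe as well.

There are $O(|U|+|M|)$ recursive calls, and each takes linear time.
\end{proof}

A ranking of $U$ \emph{violates} an option $(x,r)$ if $x\in U$ and none of the moves $(x,\beta(r,w),w)$ is safe.
A \emph{solution} of a table game $T$ is a ranking of $\win_0(T)$ that violates no option.
A positional winning strategy of player~0 yields a solution: apply Lemma~\ref{lem:rank}(b) to the moves from $\win_0(T)$ that are consistent with the strategy.

\begin{lemma}
\label{lem:hit}
Let $\tau$ be a positional strategy of player~1 that wins from all of $\win_1(T)$.
If $U\not\subseteq\win_0(T)$, then every ranking of $U$ violates one of the $k$ options $(x,\tau(x))$.
\end{lemma}
\begin{proof}
Otherwise, fix a safe answer to $(x,\tau(x))$ for each $x\in U$.
Start in $U\cap\win_1(T)$ and follow these moves.
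The play is consistent with $\tau$ and ends in a cycle of safe moves.
This cycle is even by Lemma~\ref{lem:rank}(a), a contradiction.
\end{proof}

\section{A Simple Algorithm for Few Priorities}
\label{sec:simple}

The usual passage from parity to discounted payoffs~\cite{Jur98,ZP} needs only one coordinate per column.
We give the details because we need a ranking as well as the winning set.

\begin{lemma}
\label{lem:few}
There is an integer constant $a\ge1$ with the following property.
A solution of a table game with $k$ columns, $n'$ rows and priorities in $\{1,\dots,d\}$ can be computed deterministically in time $O((kd)^an')$.
\end{lemma}
\begin{proof}
Let $K$ be the least power of two with $K\ge2k$, and put
\[
\varepsilon=K^{-d},\qquad \delta=\frac{\varepsilon}{4K},\qquad \eta=\frac{\delta\varepsilon}{4}.
\]
Give a move of priority $\pi$ the reward $\omega(\pi)=(-1)^\pi K^{\pi-d}\in[-1,1]$.
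A cycle of priority $\pi$ has at most $k$ moves.
Its total reward therefore has sign $(-1)^\pi$ and absolute value at least $K^{\pi-d}/2\ge k\varepsilon$.
Define
\[
F(y)_x=\min_{r\in R_x}\ \max_{w:\ \beta(r,w)\text{ defined}}\ \bigl(\delta\,\omega(\beta(r,w))+(1-\delta)y_w\bigr).
\]
This map is a $(1-\delta)$-contraction of $[-1,1]^X$ in the maximum norm.
Its fixed point $y^*$ is the value of the game in which a play with rewards $\omega_1,\omega_2,\dots$ pays player~0 the amount
\[
\delta\sum_{j\ge1}(1-\delta)^{j-1}\omega_j=\delta^2\sum_{j\ge1}(1-\delta)^{j-1}S_j,
\qquad\text{where } S_j=\omega_1+\dots+\omega_j .
\]

Let player~0 follow a positional winning strategy of the table game from $x\in\win_0(T)$.
The first $j$ moves decompose into even cycles and fewer than $k$ further moves, so $S_j\ge\varepsilon j-2k$.
Hence $y^*_x\ge\varepsilon-2k\delta\ge3\varepsilon/4$.
Symmetrically, $y^*_x\le-3\varepsilon/4$ for $x\in\win_1(T)$.

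Use Theorem~\ref{thm:fix} to find $y$ with $\|F(y)-y\|_\infty\le\eta$.
Then $\|y-y^*\|_\infty\le\eta/\delta=\varepsilon/4$.
Thus $U=\{x:y_x>0\}$ equals $\win_0(T)$, and $y_x\ge\varepsilon/2$ on $U$.

For each option $(x,r)$ with $x\in U$, choose a move $(x,\pi,w)$ that attains the inner maximum at $y$.
It satisfies
\[
\delta\,\omega(\pi)+(1-\delta)y_w\ge y_x-\eta .
\]
Since $\delta+\eta<\varepsilon/2$, we get $w\in U$.
Then $\delta y_w>\eta$, and so $\delta\,\omega(\pi)>y_x-y_w$.
Summing around a cycle of chosen moves shows that its reward is positive, so the cycle is even.
At most $k^2d$ distinct moves are chosen, and Lemma~\ref{lem:rank}(b) turns them into a solution.

We have $\log(1/\eta)=O(d\log k)$.
So there are $(kd)^{O(1)}$ evaluations of $F$, each of which takes $O(kn')$ operations on numbers of $(kd)^{O(1)}$ bits.
\end{proof}

\section{Overview of the New Algorithms}

Both algorithms repeatedly solve a simpler game that favors player~0, and use its solution to choose the next simpler game.
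For the analysis we fix a winning strategy $\tau$ of player~1.
It determines at most $k$ hidden objects, and every wrong answer forces progress on one of them.

The deterministic algorithm \textbf{refine} groups the priorities into intervals and ignores their order within an interval.
The hidden objects are the priorities at which strongly connected components merge in the graph of $\tau$.
If the answer is wrong, one of them lies in an interval singled out by a separator of the ranking.
There are fewer than $k$ such intervals, so we can afford to subdivide all of them.

The randomized algorithm \textbf{sample} restricts player~1 to a random set of options.
The hidden objects are the options used by $\tau$.
The algorithm needs $O(k)$ rounds in expectation, and in each round it must find all violated options.
Reading the table would cost $\Theta(kn)$ per round.
The next section shows how to work in the original graph instead.

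\section{Finding Violated Options}
\label{sec:violated}

\begin{lemma}
\label{lem:violated}
Given a ranking with separators at most $2n$, all options of $T_G$ that it violates can be found in time $O(m\log k+k^3)$.
If $G$ has no edge inside $V_0$, the time is $O(m+k^3)$.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_u$ be the enumeration of the ranked set $U$.
For $i\ne j$, let $c(i,j)$ be the largest separator between $x_i$ and $x_j$.
Tabulate
\[
\gamma(i,j)=\begin{cases}c(i,j)&\text{if }i<j,\\ 0&\text{if }i=j,\\ c(i,j)+1&\text{if }i>j.\end{cases}
\]
By considering the cases $\pi\le c(i,j)$ and $\pi>c(i,j)$, we see that
\begin{equation}
\label{eq:safe}
(x_i,\pi,x_j)\text{ is safe}\iff\max\{\pi,\gamma(i,j)\}\text{ is even}.
\end{equation}
Options $(x_i,v)$ with $v\in X$ have a single move and are checked by~\eqref{eq:safe}.

For the other options we consider multigraphs $H$ with priorities on the edges.
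Their nodes are \emph{inner nodes} and the \emph{exits} $x_1,\dots,x_u$, and no edge leaves an exit.
A walk of priority $\pi$ from an inner node to $x_j$ is \emph{$i$-safe} if the move $(x_i,\pi,x_j)$ is safe.
An inner node is \emph{$i$-good} if an $i$-safe walk starts there.
By the definition of safety, an $i$-safe walk is $i'$-safe for all $i'\ge i$.

Initially the inner nodes are $V_0$.
The edges are those of $G$ from $V_0$ to $V_0\cup U$, with priorities as in the proof of Lemma~\ref{lem:table}.
By~\eqref{eq:safe} and Lemma~\ref{lem:mono}, a safe move stays safe when its priority is replaced by a better one.
Hence an option $(x_i,v)$ with $v\in V_0$ is violated exactly when $v$ is not $i$-good.
It suffices to compute, for each inner node, the least $i$ for which it is $i$-good, if there is one.

\medskip\noindent\emph{No edges inside $V_0$.}
In this case every walk to an exit is a single edge.
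The least $i$ for which $(x_i,\pi,x_j)$ is safe depends only on $j$, the parity of $\pi$, and the number of separators below $\pi$.
We tabulate these $O(k^2)$ values in time $O(k^3)$.
We count the separators below each priority in total time $O(n)$.
Each edge is then handled in constant time.

\medskip\noindent\emph{Splitting the graph.}
In general we run a binary search for all inner nodes at once.
A subproblem consists of a multigraph $H$ and an interval $J$ of indices.
It asks for the least good index in $J$ of each inner node.
If $J$ is empty there is nothing to do.
Otherwise let $\theta$ be a median of $J$.
Discard the inner nodes that reach no exit, as they are never good.
For every other inner node $v$, let $g(v)$ be the best value of $\max\{\pi,\gamma(\theta,j)\}$ over all walks from $v$ to an exit, where $\pi$ is the priority of the walk and $x_j$ is its end.

To compute $g$, raise the priority of each edge into $x_j$ to at least $\gamma(\theta,j)$, merge the exits, and apply Lemma~\ref{lem:best}.
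These modifications serve only to compute $g$.
By~\eqref{eq:safe}, the set $A=\{v:g(v)\text{ is even}\}$ consists of the $\theta$-good nodes.
Let $B$ be the set of remaining inner nodes.

Form $H_A$ from the inner nodes $A$ and all edges with tail in $A$, and form $H_B$ likewise.
An edge $(v,v')$ of priority $\pi$ between $A$ and $B$, in either direction, is \emph{redirected}: its head becomes $x_\theta$ and its priority becomes $\max\{\pi,g(v')\}$.
We claim the following.
\begin{enumerate}
\item[(A)] For $v\in A$ and $i<\theta$, the node $v$ is $i$-good in $H$ if and only if it is $i$-good in $H_A$.
\item[(B)] For $v\in B$ and $i>\theta$, the node $v$ is $i$-good in $H$ if and only if it is $i$-good in $H_B$.
\end{enumerate}

Walks that reach an exit without changing sides are unaffected.
So fix a walk $Q$ from $v$ that ends at its first node $v'$ on the other side, and let $\rho$ be its priority.
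After redirection, $Q$ becomes a walk $Q'$ to $x_\theta$ of priority $\max\{\rho,g(v')\}$.
It suffices to show that $Q'$ is $i$-safe if and only if $Q$ has an $i$-safe extension in $H$.

Consider an extension of $Q$ by a walk of priority $\rho'$ from $v'$ to $x_j$.
Call $\max\{\rho',\gamma(\theta,j)\}$ its \emph{value}, so that the best value is $g(v')$.
We use one observation.
\begin{quote}
$(*)$ If $\rho$ exceeds the value of an extension, then that extension is $i$-safe if and only if $(x_i,\rho,x_\theta)$ is safe.
\end{quote}
Indeed, the extended walk then has priority $\rho$, and $x_j$ lies in the $\rho$-block of $x_\theta$.

\medskip\noindent\emph{Proof of (A).}
Here $g(v')$ and $\gamma(i,\theta)$ are odd.
If $Q'$ is $i$-safe, then $\max\{\rho,g(v'),\gamma(i,\theta)\}$ is even, so $\rho>g(v')$.
By $(*)$, an extension of value $g(v')$ is $i$-safe.

Conversely, suppose that an extension of value $g'$ is $i$-safe.
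It is also $\theta$-safe, so $\max\{\rho,g'\}$ is even.
Since $g'\preceq g(v')$ and $g(v')$ is odd, $g'$ is odd and $g'\ge g(v')$.
Thus $\rho>g'\ge g(v')$.
So $Q'$ has priority $\rho$, and it is $i$-safe by $(*)$.

\medskip\noindent\emph{Proof of (B).}
We have $\max\{\rho,g(v')\}\preceq g(v)$, where $g(v)$ is odd and $g(v')$ is even.
Hence $\rho$ is odd and $\rho>g(v')$.
If $Q'$ is $i$-safe, then by $(*)$ so is an extension of value $g(v')$.

Suppose that $Q'$ is not $i$-safe.
Since $\theta<i$, the exits $x_\theta$ and $x_i$ lie in the same $\rho$-block.
They then lie in the same $\pi$-block for every $\pi\ge\rho$.
So an $i$-safe extension of $Q$ would also be $\theta$-safe, which is impossible for $v\in B$.

\medskip\noindent\emph{Recursion and cost.}
We recurse on $H_A$ with the indices of $J$ below $\theta$, and on $H_B$ with those above $\theta$.
A node of $A$ for which no smaller index is found gets the answer $\theta$.
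The recursion has depth $O(\log k)$.
The subproblems at one depth have at most $n$ inner nodes and $m$ edges in total, because each node and edge is passed to at most one side.
All priorities remain at most $2n$, so one bucket sort orders the edges of all these subproblems.
Each depth therefore costs $O(m)$.
\end{proof}

\section{Interval based Algorithm}
\label{sec:refine}

Let $T$ be a table game with priorities in $\{1,\dots,2n\}$.
Let $\mathcal I=(I_1,I_2,\dots)$ be a partition of this range into intervals, in increasing order.
The \emph{rounded game} $T_{\mathcal I}$ replaces every odd priority in $I_j$ by $2j-1$ and every even priority in $I_j$ by $2j$.
A play won by player~0 is still won by her after rounding, so
\begin{equation}
\label{eq:round}
\win_0(T)\subseteq\win_0(T_{\mathcal I}).
\end{equation}

\begin{algorithm}[ht]
\caption{$\textbf{refine}(T,\Gamma)$}
\begin{algorithmic}[1]
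\Require A table game $T$ with $k$ columns and priorities at most $2n$, and an integer $\Gamma\ge2$.
\Ensure $\win_0(T)$.
\State $h\gets\lceil\log_\Gamma(2n)\rceil$; \ $\mathcal I\gets(\{1,\dots,2n\})$
\For{$kh$ rounds}
  \State Compute a solution of $T_{\mathcal I}$ and record its ranked set $U$.
  \State Mark every interval $I_j$ for which $2j-1$ is a separator of the solution.
  \State Split each marked interval $I$ into at most $\Gamma$ intervals of size at most $\lceil|I|/\Gamma\rceil$.
\EndFor
\State \Return a smallest recorded set
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:critical}
There is a set $Z$ of at most $k-1$ priorities, depending only on $T$, with the following property.
Whenever $\win_0(T_{\mathcal I})\ne\win_0(T)$, every solution of $T_{\mathcal I}$ has a separator $2j-1$ such that $|I_j|\ge2$ and $I_j\cap Z\ne\emptyset$.
\end{lemma}
\begin{proof}
Fix a positional strategy $\tau$ of player~1 that wins from all of $\win_1(T)$.
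Let $M$ be the multigraph on $\win_1(T)$ formed by the moves consistent with $\tau$.
All its cycles are odd.
Let $M_z$ be the subgraph on the same nodes that contains the moves of priority at most $z$.
Define $Z$ as the set of $z\ge1$ for which $M_z$ has fewer strongly connected components than $M_{z-1}$.
Then $|Z|\le k-1$.

Take a solution of $T_{\mathcal I}$ with ranked set $U\ne\win_0(T)$.
By~\eqref{eq:round}, $U$ meets $\win_1(T)$.
For each $x\in U$, fix an answer to $(x,\tau(x))$ that is safe in $T_{\mathcal I}$.
Following these moves from a column of $U\cap\win_1(T)$, we reach a cycle $C$ of $M$ whose rounded moves are all safe.

The original priority $\pi$ of $C$ is odd.
Let $I_j$ be the interval containing it.
By Lemma~\ref{lem:rank}(a), the rounded priority of $C$ is even, so it equals $2j$.
Therefore $C$ has a move $e$ of even priority $\pi'\in I_j$, and $\pi'<\pi$.
In particular $|I_j|\ge2$.

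The move of priority $\pi$ is rounded to $2j-1$.
Applying Lemma~\ref{lem:rank}(a) to it gives a separator $c$ with $2j-1\le c<2j$, that is, $c=2j-1$.

Finally, the ends of $e$ lie in different components of $M_{\pi'}$, since otherwise $e$ would lie on an even cycle of $M$.
They lie in the same component of $M_\pi$, which contains $C$.
Hence some $z\in Z$ satisfies $\pi'<z\le\pi$, and this $z$ belongs to $I_j$.
\end{proof}

\begin{lemma}
\label{lem:refine}
Algorithm $\textbf{refine}(T,\Gamma)$ returns $\win_0(T)$.
All games that it solves have priorities at most $2k^2h\Gamma$.
\end{lemma}
\begin{proof}
The initial interval has size at most $\Gamma^h$.
So the interval containing a given $z\in Z$ is a singleton once it has been marked $h$ times.
By Lemma~\ref{lem:critical}, at most $(k-1)h<kh$ rounds record a set other than $\win_0(T)$.
Thus some round records $\win_0(T)$, and by~\eqref{eq:round} every recorded set contains it.

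Each round adds at most $(k-1)(\Gamma-1)$ intervals, so there are never more than $k^2h\Gamma$ intervals.
\end{proof}

\section{Sampling based Algorithm}
\label{sec:sample}

The second algorithm maintains a weight on each option of $T_G$.

\begin{algorithm}[ht]
\caption{$\textbf{sample}(T_G,\Gamma)$}
\begin{algorithmic}[1]
\Require The game $G$, its table game $T_G$, and an integer $\Gamma\ge8$.
\Ensure $\win_0(T_G)$.
\State Give every option weight $1$; \ $s\gets k^2\Gamma\lceil\log(4kn)\rceil$
\Loop
  \State Draw $s$ options independently, with probabilities proportional to their weights.
  \State Let $T'$ consist of these options, one further option for each column, and the rows they use.
  \State Compute a solution of $T'$ with separators at most $2n$, and let $U$ be its ranked set.
  \State Find the set $D$ of options of $T_G$ that this ranking violates.
  \If{$D=\emptyset$} \Return $U$ \EndIf
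  \If{$D$ has at most a fraction $1/(k\Gamma)$ of the total weight}
     \State Multiply the weight of every option in $D$ by $\Gamma$.
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis follows Clarkson~\cite{Clarkson}.
We count rankings directly, so it does not matter which solution of $T'$ is used.

\begin{lemma}
\label{lem:sample}
Algorithm $\textbf{sample}(T_G,\Gamma)$ returns $\win_0(T_G)$.
Its expected number of rounds is at most $2+4k\ln m/\ln\Gamma$, and the total weight never exceeds $m^2$.
\end{lemma}
\begin{proof}
The game $T'$ restricts only player~1, so $U\supseteq\win_0(T_G)$.
If $D=\emptyset$, Lemma~\ref{lem:hit} gives the reverse inclusion.
Thus the output is correct.

For termination we need a fixed small set of options that meets $D$ in every round.
Lemma~\ref{lem:hit} provides one only while $U\ne\win_0(T_G)$.
We therefore include the following stopping rule in the algorithm:
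\begin{quote}
When the weights are about to be multiplied for the $(L+1)$-st time, where $L=\lfloor2k\ln m/\ln\Gamma\rfloor$, stop and return a smallest set $U$ computed so far.
\end{quote}
We show that this output is also correct.
Each multiplication increases the total weight by a factor of at most $1+1/k$.
After $j$ multiplications the total is therefore at most $me^{j/k}$.
For $j\le L$ this is at most $m^2$, since $\ln\Gamma>2$.

Suppose that all sets $U$ computed so far differ from $\win_0(T_G)$, and imagine performing the last multiplication as well.
By Lemma~\ref{lem:hit}, each of these $j=L+1$ multiplications affects one of $k$ fixed options.
Hence
\[
\Gamma^{j/k}\le me^{j/k},\qquad\text{so}\qquad j\le\frac{k\ln m}{\ln\Gamma-1}\le\frac{2k\ln m}{\ln\Gamma}.
\]
This contradicts $j=L+1$.
So some computed set equals $\win_0(T_G)$, and all the others contain it.

It remains to count rounds.
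There are at most $\sum_{u=0}^k(kn)^u\le(2kn)^k$ rankings of subsets of $X$ with separators at most $2n$.
Fix the weights at the start of a round.
Call a ranking \emph{heavy} if it violates more than a fraction $1/(k\Gamma)$ of the weight.
The probability that a given heavy ranking violates no sampled option is at most $e^{-s/(k\Gamma)}\le(4kn)^{-k}$.
So with probability at least $1/2$, no heavy ranking is a solution of $T'$.
In that event the round either stops or multiplies weights.
There are at most $L+1$ rounds of this kind, and the expected number of rounds is at most $2(L+1)$.
\end{proof}

In what follows, \textbf{sample} always includes this stopping rule.

\section{Analysis of the Run Time}
\label{sec:time}

By Lemmas~\ref{lem:normal} and~\ref{lem:table}, constructing $T_G$ and recovering the winning sets of the input from $\win_0(T_G)$ takes time $O(m\log p+km)$.
For bipartite inputs it takes time $O(km)$.
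We now bound the time needed to compute $\win_0(T_G)$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $a$ be the constant of Lemma~\ref{lem:few}.
We run \textbf{refine} on $T_G$ and solve the rounded games by that lemma.
Rounding the table takes time $O(kn)$ per round.

Suppose first that $n<(33ak^4)^{4ak}$, and take $\Gamma=2$.
Then $h=O(k\log k)$.
By Lemma~\ref{lem:refine} there are $k^{O(1)}$ rounds, each with priorities at most $k^{O(1)}$.
The total time is $k^{O(1)}n$.

Otherwise take $\Gamma=\lceil n^{1/(4ak)}\rceil\le2n^{1/(4ak)}$.
Since $2n\le n^2$, we have $h\le8ak$.
The rounded priorities are at most $d=2k^2h\Gamma$, and
\[
k(d+1)\le33ak^4\,n^{1/(4ak)} .
\]
Consequently
\[
(kd)^a(d+1)^k\le\bigl(k(d+1)\bigr)^{2ak}\le(33ak^4)^{2ak}\sqrt n\le n .
\]
In each round we merge equal rows of the rounded table by radix sort, in time $O(k(n+d))=O(kn)$.
This does not change its solutions, and at most $(d+1)^k$ rows remain.
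By the last display, Lemma~\ref{lem:few} then takes time $O(n)$.
There are $O(k^2)$ rounds, so the total time in this case is $O(k^3n)$.

Finally, a bipartite input has $O(kn)$ edges, so its term $O(km)$ is absorbed by $k^{O(1)}n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We run \textbf{sample}.
The game $T'$ has at most $s+k$ rows.
Renumber its priorities, preserving order and parity, so that they are at most $2k(s+k)$, and apply Lemma~\ref{lem:few}.
For each option at a column of $U$, choose a safe move.
The chosen moves form only even cycles, also under the original priorities.
Lemma~\ref{lem:rank}(b) therefore gives a solution of $T'$ with separators at most $2n$.

The sample is drawn by binary search in the prefix sums of the weights, each of which fits into $O(1)$ words.
Hence there is an absolute constant $b\ge1$ such that drawing the sample and solving $T'$ takes expected time $O(m+(k\Gamma\log n)^b)$.

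Take $\Gamma=\max\{8,\lceil m^{1/(3b)}\rceil\}$.
Then
\[
(k\Gamma\log n)^b=O(k^b\sqrt m)=O(m+k^{2b}).
\]
By Lemma~\ref{lem:violated}, a round costs $O(m\log k)+k^{O(1)}$ in general and $O(m)+k^{O(1)}$ for bipartite inputs.
By Lemma~\ref{lem:sample}, the expected number of rounds is $O(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Run \textbf{sample} with $\Gamma=8$, so that the expected number of rounds is $O(k\log n)$.
View $T'$ as an ordinary parity game with $N=O(k^3\log n)$ nodes.
The algorithm of Jurdzi\'nski and Lazi\'c~\cite{JL} finds the winning set and a positional winning strategy of player~0 in time $N^{O(\log N)}$.
Lemma~\ref{lem:rank}(b) converts the strategy into a solution.
A round thus costs $O(m\log k)+N^{O(\log N)}$.

If $k<\log n$, then $N^{O(\log N)}=2^{O((\log\log n)^2)}=O(m)$.
If $k\ge\log n$, then the terms $N^{O(\log N)}$ contribute $k^{O(\log k)}$ in expectation over all rounds.
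In both cases the claimed bound follows.
\end{proof}

In the last proof one may instead use Comin's solver, which returns winning sets and positional strategies in $O(N^{41})$ arithmetic operations~\cite[Corollary~3]{Comin}.
This gives the bound $(km+k^{124})(\log n)^{O(1)}$ stated in Sect.~\ref{sec:intro}.

\end{document}
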